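# Optimal stable sampling rates for piecewise polynomial reconstruction from arbitrary linear samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Adcock and Hansen showed that the first $O(n^2)$ Fourier coefficients of a piecewise analytic function yield a quasi-optimal piecewise polynomial approximation of degree less than $n$, in the norm of the piecewise ultraspherical weight with any exponent $-1<\gamma<1$. We determine how far this count can be reduced by a free choice of linear samples. The samples are fixed before the edges are known, and the edges, which are uniformly separated, are available to the reconstruction. For a fixed quasi-optimality constant $\mu>1$, the least number of samples has order $n^2$ if $\gamma\le0$, $n^{2-2\gamma}$ if $0<\gamma<\frac12$, $n\log n$ if $\gamma=\frac12$, and $n$ if $\gamma>\frac12$. The lower bounds hold for all integrable sampling functions and all reconstructions, linear or not. The upper bounds are attained by an explicit reordering of the Fourier basis.

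For Legendre polynomials we also find the sharp constant. The least number of samples is asymptotic to $\pi^{-1}\sigma n^2\tan(\pi/(2\mu^2))$, where $\sigma$ is an explicit function of the spacing of the edges.

## 1 Introduction

A piecewise analytic function $f$ is approximated exponentially well by piecewise polynomials, and poorly by its Fourier series. Adcock and Hansen [4] showed how to compute the first approximation from the data of the second. Their extension of generalized sampling takes the first $m$ Fourier coefficients of $f$, together with the locations of its jumps. It returns a piecewise polynomial of degree less than $n$ whose error, in the norm of the chosen polynomial system, is within a constant factor of the best possible. For every ultraspherical exponent $-1<\gamma<1$ it suffices to take $m=O(n^2)$. Legendre polynomials and both kinds of Chebyshev polynomials therefore come with the same guarantee, namely root-exponential convergence in $m$.

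No stable method based on the first $m$ Fourier coefficients converges faster in $L^2$ [6]. This leaves the choice of samples open. The framework of [4] admits other sampling bases, and that paper ends by asking about their sampling rates. If the edges were known in advance, one could simply measure the polynomial coefficients of $f$. But the edges belong to the signal, whereas the samples are fixed by the device. We therefore consider the following question.

**Problem 1.1.** *Choose $m$ linear samples without knowing where the edges lie. After the samples have been taken, reveal the edges and allow any reconstruction. How small can $m$ be, if the error must be at most $\mu$ times that of the best piecewise polynomial approximation of degree less than $n$?*

The answer depends strongly on the polynomial system. For Legendre polynomials and Chebyshev polynomials of the first kind, no sampling basis improves on the order $n^2$. For Chebyshev polynomials of the second kind, the optimal order is $n\log n$.

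### 1.1 Sampling and reconstruction spaces

Let $\mathbb T=\mathbb R/2\mathbb Z$, with the usual $L^2$ pairing $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $e_j(x)=2^{-1/2}e^{i\pi jx}$ and $\hat f_j=\langle f,e_j\rangle$.

An *edge set* $X=\{x_0<\dots<x_l\}$ divides $\mathbb T$ into arcs $I_r=(x_r,x_{r+1})$, where $x_{l+1}=x_0+2$ and arcs are indexed modulo $l+1$. The case $X=\{-1\}$ describes nonperiodic functions on $[-1,1]$. Throughout, $-1<\gamma<1$ and
$$w(x)=(x_{r+1}-x)^\gamma(x-x_r)^\gamma,\qquad x\in I_r .$$
We write $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2_w$. Let $\mathcal A(X)$ consist of the functions whose restriction to each arc extends analytically to its closure. Let $\mathrm T_n\subset\mathcal A(X)$ consist of those that are polynomials of degree less than $n$ on each arc, and let $\mathcal Q_n$ be the orthogonal projection of $L^2_w$ onto $\mathrm T_n$.

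A *sampling space* is any finite-dimensional subspace $\mathrm S\subset L^1(\mathbb T)$. This covers Fourier, wavelet and Jacobi coefficients, as well as local averages. A *method* is any map $F:\mathcal A(X)\to L^2_w$ such that $F(f)$ depends only on the samples $\langle f,s\rangle$, $s\in\mathrm S$. It may be nonlinear and may depend on $X$. Let $\mu_n(\mathrm S,X)\in[1,\infty]$ be the infimum of all $\mu$ for which some method satisfies
$$\|f-F(f)\|_w\le\mu\|f-\mathcal Q_nf\|_w,\qquad\forall f\in\mathcal A(X).\tag{1.1}$$

Fix a nonempty family $\mathcal X$ of edge sets that is invariant under translation and in which every arc has length at least $\delta>0$. Examples are the translates of one edge set, and all $\delta$-separated edge sets. The *optimal stable sampling rate* is
$$\Theta^*(n;\mu)=\min\{\dim\mathrm S:\ \mu_n(\mathrm S,X)\le\mu\ \text{ for all }X\in\mathcal X\}.$$
Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\gamma$ and $\delta$, unless we say otherwise.

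### 1.2 Key results

For $n\ge2$ define
$$R_\gamma(n)=\begin{cases}n^2,&-1<\gamma\le0,\\ n^{2-2\gamma},&0<\gamma<\frac12,\\ n\log n,&\gamma=\frac12,\\ n,&\frac12<\gamma<1.\end{cases}$$

**Theorem 1.2.** *Let $-1<\gamma<1$ and $\mu>1$. There are $c=c(\gamma,\delta)>0$ and $C=C(\gamma,\delta,\mu)$ such that*
$$c\,\mu^{-2}R_\gamma(n)\le\Theta^*(n;\mu)\le C\,R_\gamma(n),\qquad n\ge2.$$
*The upper bound is attained by initial segments of a single reordering of the Fourier basis, which depends only on $\gamma$ and $\delta$. The frequencies used satisfy $|j|\le Cn^2$. The reconstruction is linear and satisfies $\|F(f)\|_w\le\mu\|f\|_w$.*

If $\mathrm S$ is spanned by some of the $e_j$, then $\mu_n(\mathrm S,X)$ is unchanged when $X$ is translated. Our results therefore also give the least number of Fourier coefficients needed for one *known* edge set, when the frequencies may be chosen freely.

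The same four regimes govern every stable method, whether or not it uses polynomials. For $\varrho>1$, let $|||f|||_\varrho$ be the maximum over $r$ of the supremum norm of the analytic continuation of $f|_{I_r}$ to the Bernstein ellipse of parameter $\varrho$ about $I_r$. It is infinite if there is no such continuation.

**Corollary 1.3.** *Fix $-1<\gamma<1$ and $\kappa,\varrho>1$. Let $m(\epsilon)$ be the least dimension of a sampling space that admits, for every $X\in\mathcal X$, a method with*
$$\|F(f)\|_w\le\kappa\|f\|_w,\qquad\|f-F(f)\|_w\le\epsilon\,|||f|||_\varrho,\qquad\forall f\in\mathcal A(X).$$
*Then $m(\epsilon)\asymp R_\gamma(\log(1/\epsilon))$ as $\epsilon\to0$, with constants that depend also on $\kappa$ and $\varrho$.*

Thus for $\gamma\le0$ the root-exponential barrier holds for every sampling basis. For $\gamma>\frac12$, suitably chosen Fourier coefficients give exponential convergence in $m$ together with stability in $L^2_w$.

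In the Legendre case we can determine the leading constant. Set
$$\sigma=\sup_{X\in\mathcal X}\ \max_r\Big(\frac1{|I_{r-1}|}+\frac1{|I_r|}\Big).$$

**Theorem 1.4.** *Let $\gamma=0$ and $\mu>1$. Then*
$$\lim_{n\to\infty}\frac{\Theta^*(n;\mu)}{n^2}=\frac\sigma\pi\tan\frac{\pi}{2\mu^2}.$$
*The limit is the same if only sampling spaces spanned by Fourier exponentials are allowed.*

For a single edge $\sigma=1$, so that $\mu=\sqrt2$ costs asymptotically $n^2/\pi$ samples. The optimal frequencies are not the lowest ones. Up to an enlargement of size $o(n^2)$, they are the integers $j$ with
$$\Big|\sin\frac{\sigma n^2}{2\pi j}\Big|\ge\cos\frac{\pi}{2\mu^2}.$$

### 1.3 Relation to previous work

The sufficiency of the first $O(n^2)$ coefficients is due to Hrycak and Gröchenig [10] for Legendre polynomials, and to Adcock and Hansen [3, 4] for piecewise and weighted expansions. An analogous bandwidth condition holds for nonuniform frequencies [2]. The upper bound in Theorem 1.2 for $\gamma\le0$ is thus known for sufficiently large $\mu$, and we include a short proof that covers every $\mu>1$. The closest lower bound is that of Adcock, Hansen and Shadrin [6], which concerns consecutive frequencies and the unweighted norm.

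Finotti and Santacesaria [9] reconstruct in Legendre polynomials from $O(n\log n)$ randomly chosen Fourier samples. Their error bound contains an amplification factor that depends on $n$ and on the sample. Theorem 1.2 shows that, for any $m$ Fourier coefficients, such a factor cannot be smaller than a multiple of $n/\sqrt m$ if it is to hold for all $f$.

Several of our tools are taken from elsewhere. The description of the best quasi-optimality constant by a subspace angle follows [5, 7]. Averaging over translations is Ismagilov's method for Kolmogorov widths [11]. Identity (4.4) is the diagonalization of the fractional Laplacian found in [1, 8]. The expression of Fourier coefficients as polynomials in $1/j$ is used in [6, 10]. The deduction of Corollary 1.3 follows the pattern of [6, 13].

## 2 The best reconstruction from given samples

Fix $X$ and $\mathrm S$, and write $\mu_n=\mu_n(\mathrm S,X)$. Define
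$$\mathrm Z=\{f\in\mathcal A(X):\langle f,s\rangle=0\ \ \forall s\in\mathrm S\},\qquad \mathrm V=\{s/w:s\in\mathrm S\cap L^2_{1/w}\},$$
and let $\mathcal P$ be the orthogonal projection of $L^2_w$ onto $\mathrm V$. A supremum over an empty set is taken to be zero.

**Lemma 2.1.** *With $\phi$ ranging over the unit sphere of $\mathrm T_n$ in $L^2_w$,*
$$\mu_n^{-1}=\inf_\phi\|\mathcal P\phi\|_w=\inf_\phi\operatorname{dist}_w(\phi,\mathrm Z)=\inf_\phi\ \sup_{0\ne s\in\mathrm S\cap L^2_{1/w}}\frac{|\langle\phi,s\rangle|}{\|s\|_{1/w}},\tag{2.1}$$
$$1-\mu_n^{-2}=\sup_\phi\ \sup_{0\ne f\in\mathrm Z}\frac{|\langle f,\phi\rangle_w|^2}{\|f\|_w^2}.\tag{2.2}$$
*If $\mu_n<\infty$, then $\dim\mathrm S\ge n$, and there is a linear method satisfying (1.1) with $\mu=\mu_n$ and $\|F(f)\|_w\le\mu_n\|f\|_w$.*

*Proof.* We first show that $\mathrm Z^\perp=\mathrm V$ in $L^2_w$. Clearly $\mathrm V\subset\mathrm Z^\perp$. If $g\perp\mathrm Z$, the functional $f\mapsto\langle f,wg\rangle$ on $\mathcal A(X)$ vanishes on the common kernel of finitely many samples. It therefore equals $\langle f,s\rangle$ for some $s\in\mathrm S$. The integrable function $wg-s$ annihilates all piecewise polynomials, so $wg=s$.

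It follows that the three infima in (2.1) have a common value $b$, and that the right-hand side of (2.2) equals $1-b^2$.

Suppose that $F$ satisfies (1.1). Then $F(0)=0$, and so $F(f)=0$ for all $f\in\mathrm Z$. For such $f$, (1.1) gives $\|\mathcal Q_nf\|_w^2\le(1-\mu^{-2})\|f\|_w^2$. Hence $b\ge\mu^{-1}$.

Conversely, let $b>0$. Then $\mathcal P$ is injective on $\mathrm T_n$, so $\dim\mathrm S\ge n$. Define $F(f)\in\mathrm T_n$ by
$$\langle F(f),\mathcal P\phi\rangle_w=\langle f,\mathcal P\phi\rangle_w,\qquad\forall\phi\in\mathrm T_n.$$
The right-hand side is a sample of $f$. The map $F$ is the oblique projection onto $\mathrm T_n$ along $(\mathcal P\mathrm T_n)^\perp$, and the cosine of the angle from $\mathrm T_n$ to $\mathcal P\mathrm T_n$ is $b$. For such a projection, $\|F\|=\|\mathcal I-F\|=1/b$ [5, §3.2]. Since $f-F(f)=(\mathcal I-F)(f-\mathcal Q_nf)$, the proof is complete. ∎

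**Remark 2.2.** For Fourier samples, the coefficient vector $a$ of $F(f)$ solves $U^*H^{-1}Ua=U^*H^{-1}\hat f$. Here $U$ holds the sampled Fourier coefficients of a basis of $\mathrm T_n$, and $H_{jk}=\langle e_k,e_j\rangle_{1/w}$. These equations differ from those of [4], where the Gram matrix in $L^2_w$ takes the place of $H^{-1}$. If $\gamma\ge0$ then $w\le1$, so noise of $\ell^2$-norm $\eta$ in the samples changes $F(f)$ by at most $\mu_n\eta$ in $L^2_w$.

## 3 A lower bound for arbitrary samples

We prove more than Theorem 1.2 requires. It is enough that a single edge can move, and too small a sampling space fails for most positions of that edge.

**Theorem 3.1.** *Let the arcs of $X$ have length at least $\delta$. For $|\tau|\le\delta/2$, define $X_\tau$ in one of two ways:*

*(a) $X_\tau=X+\tau$;*

*(b) $l\ge1$, and $X_\tau$ is obtained by moving only $x_0$ to $x_0+\tau$.*

*If $\dim\mathrm S=m$, $n\ge2$ and $\mu\ge1$, then the set of $\tau$ with $\mu_n(\mathrm S,X_\tau)\le\mu$ has outer measure $\lesssim\mu^2m/R_\gamma(n)$.*

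Case (b) applies to the problem posed at the end of [4], in which the samples are orthogonal polynomial coefficients on $[-1,1]$ and the endpoints stay fixed.

*Proof.* Take $x_0=0$, and call $\tau$ *good* if $\mu_n(\mathrm S,X_\tau)\le\mu$. We may assume that some $\tau$ is good, so that $m\ge n$. In case (a), put $d=x_1$ and $\Omega=(-\delta/2,x_1+\delta/2)$. In case (b), put $d=x_1+\delta/2$ and $\Omega=(-\delta/2,x_1)$.

Let $p$ be a polynomial of degree less than $n$ on $[0,d]$, extended by zero to $\mathbb R$. Let $\phi_\tau\in\mathrm T_n$ equal $p(x-\tau)$ on the arc of $X_\tau$ that starts at $\tau$, and vanish on the other arcs. Extending $s\in\mathrm S$ periodically, we have in both cases
$$\langle\phi_\tau,s\rangle=v_s(\tau),\qquad v_s(t):=\int_\Omega p(x-t)\overline{s(x)}\,dx .$$
Let $w$ be the weight of $X_\tau$. By (2.1), for each good $\tau$ there is a nonzero $s\in\mathrm S\cap L^2_{1/w}$ with
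$$|v_s(\tau)|^2\ge\mu^{-2}\|\phi_\tau\|_w^2\|s\|_{1/w}^2\gtrsim\mu^{-2}\|s\|_{1/w}^2\int_0^{\delta/4}|p(x)|^2x^\gamma\,dx.\tag{3.1}$$
We now choose $p$, writing $x=d\sin^2(\vartheta/2)$ with $0\le\vartheta\le\pi$.

*The case $\gamma\ge0$.* Take $p(x)=P_n'(2x/d-1)$, where $P_n$ is the Legendre polynomial. Since $P_n'=\frac{n+1}2P_{n-1}^{(1,1)}$, the asymptotic formula [14, Thm. 8.21.13] gives
$$P_n'(\cos\vartheta)=c_n\sqrt n\,(\sin\vartheta)^{-3/2}\Big(\cos\big((n+\tfrac12)\vartheta-\tfrac{3\pi}4\big)+O\big((n\vartheta)^{-1}\big)\Big)$$
for $1/n\le\vartheta\le\pi/2$, where $c_n\asymp1$. Hence $|p|^2\gtrsim n\vartheta^{-3}$ on a fixed proportion of each period of the cosine, once $n\vartheta$ exceeds a suitable constant $A$. With $\vartheta_0\asymp1$ we obtain
$$\int_0^{\delta/4}|p|^2x^\gamma\,dx\gtrsim n\int_{A/n}^{\vartheta_0}\vartheta^{2\gamma-2}\,d\vartheta\gtrsim R_\gamma(n)\tag{3.2}$$
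for large $n$. The remaining values of $n$ are covered by adjusting the constant.

Next we estimate the Fourier transform of $p$. Integration by parts gives
$$\int_{-1}^1P_n'(y)e^{-i\xi y}dy=e^{-i\xi}-(-1)^ne^{i\xi}+i\xi\int_{-1}^1P_n(y)e^{-i\xi y}dy.\tag{3.3}$$
Since $\int P_n^2\le1/n$, Plancherel's theorem shows that the squared $L^2$ norm of (3.3) over $|\xi|\le2n$ is $O(n)$.

The last term of (3.3) has modulus $2|u(\xi)|$, where $u(\xi)=\xi j_n(\xi)$ and $j_n$ is the spherical Bessel function. We have $u''+qu=0$ with $q=1-n(n+1)/\xi^2$. On $\xi>0$ the function $qu^2+(u')^2$ has derivative $q'u^2\ge0$, and it tends to $1$ at infinity. As $q\ge\frac12$ for $\xi\ge2n$, it follows that (3.3) is uniformly bounded on $|\xi|\ge2n$.

We can therefore write $p=p_1+p_2$, where $\|p_1\|^2_{L^2(\mathbb R)}\lesssim n$ and the Fourier transform of $p_2$ is $O(1)$. Let $s_1,\dots,s_{m'}$, with $m'\le m$, be an orthonormal basis in $L^2(\Omega)$ of the restrictions of $\mathrm S\cap L^2(\mathbb T)$. Put $\mathcal K(t)=\sum_i|v_{s_i}(t)|^2$. Bessel's inequality for $p_1$ and Plancherel's theorem for $p_2$ give
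$$\int_{-\delta/2}^{\delta/2}\mathcal K(t)\,dt\lesssim n+m\lesssim m.$$
Since $w\le1$, the function $s$ in (3.1) satisfies $\|s\|_{L^2(\Omega)}\lesssim\|s\|_{1/w}$. Thus (3.1) and (3.2) give $\mathcal K(\tau)\gtrsim\mu^{-2}R_\gamma(n)$ at every good $\tau$. Chebyshev's inequality finishes this case.

*The case $\gamma<0$.* Put $h=n^{-2}$ and $k=\lceil n/2\rceil$, and take
$$p(x)=\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^4.$$
This is a polynomial in $x$ of degree $2(k-1)<n$. It satisfies $0\le p\le\min\{1,(k^2x/d)^{-2}\}$, and $p\gtrsim1$ on $[0,d/k^2]$. Consequently
$$\|p\|_{L^1}+\|p\|_{L^2}^2\lesssim h,\qquad\int_0^{\delta/4}p^2x^\gamma\,dx\gtrsim h^{1+\gamma}.$$
Write the function in (3.1) as $s=s'+s''$, where $s'$ is its restriction to the points within distance $h$ of $X_\tau$. The Cauchy–Schwarz inequality gives $\|s'\|_{L^1(\Omega)}\lesssim h^{(1+\gamma)/2}\|s\|_{1/w}$. Elsewhere $w\lesssim h^\gamma$, so $\|s''\|_{L^2(\Omega)}\lesssim h^{\gamma/2}\|s\|_{1/w}$. By Young's inequality,
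$$\|v_s\|_{L^2(\mathbb R)}\le\|p\|_{L^2}\|s'\|_{L^1(\Omega)}+\|p\|_{L^1}\|s''\|_{L^2(\Omega)}\lesssim h^{1+\gamma/2}\|s\|_{1/w}.$$
The functions $v_s$, $s\in\mathrm S$, form a space of continuous functions in $L^2(\mathbb R)$ of dimension at most $m$. Let $\mathcal K$ be the sum of the squared moduli of an orthonormal basis of this space. Then $\int\mathcal K\le m$, while at every good $\tau$
$$\mathcal K(\tau)\ge\frac{|v_s(\tau)|^2}{\|v_s\|^2_{L^2(\mathbb R)}}\gtrsim\mu^{-2}\frac{h^{1+\gamma}}{h^{2+\gamma}}=\mu^{-2}n^2 .$$
Chebyshev's inequality again completes the proof. ∎

## 4 Recovery from selected Fourier coefficients

### 4.1 Sparse frequency sets for $0<\gamma<1$

Let $N=2^a$ with $a\in\mathbb N$, and put $L_k=2^{\lfloor2\gamma k\rfloor}$ and $K=\lfloor2/\delta\rfloor-1$. Define
$$\Gamma_N=\{j:|j|\le N\}\cup\bigcup_{k=0}^{a-1}\{j\in L_k\mathbb Z:\ 2^kN\le|j|\le2^{k+1}N\},\qquad\Lambda_N=\Gamma_N+\{0,1,\dots,K\}.$$
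For Chebyshev polynomials of the second kind, $\Gamma_N$ takes $N$ equispaced frequencies of each sign from every octave between $N$ and $N^2$. In general $L_k\le4^k\le2^kN$, so $L_k$ divides $2^kN$. We have $\Lambda_N\subset\Lambda_{2N}$ and
$$|\Lambda_N|\lesssim N\sum_{k=0}^{a-1}2^{(1-2\gamma)k}\lesssim R_\gamma(N).\tag{4.1}$$

**Theorem 4.1.** *Let $0<\gamma<1$ and $\mathrm S=\operatorname{span}\{e_j:j\in\Lambda_N\}$. Then $1-\mu_n(\mathrm S,X)^{-2}\lesssim(n/N)^{2\gamma}$ for every $X\in\mathcal X$.*

The proof combines two inequalities. The first shows that a function invisible to the samples is small in a negative Sobolev norm.

**Lemma 4.2.** *Let $0<\gamma<1$. If $f\in L^2(\mathbb T)$ and $\hat f_j=0$ for all $j\in\Lambda_N$, then*
$$\sum_{j\ne0}|j|^{-2\gamma}|\hat f_j|^2\lesssim N^{-2\gamma}\|f\|_w^2 .$$

*Proof.* We first reduce to one edge. Let $\ell_0,\dots,\ell_l$ be the Lagrange polynomials for the nodes $e^{-i\pi x_r}$, and put $f_r(x)=\ell_r(e^{-i\pi x})f(x)$. Then $f=\sum_rf_r$. The $j$th coefficient of $f_r$ is a combination of $\hat f_j,\dots,\hat f_{j+l}$, and $l\le K$, so it vanishes for $j\in\Gamma_N$. Since $\ell_r$ vanishes at the other nodes and $w\asymp\operatorname{dist}(\cdot,X)^\gamma$,
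$$|\ell_r(e^{-i\pi x})|^2\operatorname{dist}(x,x_r)^\gamma\lesssim w(x).$$
Translation does not change the moduli of Fourier coefficients. It therefore suffices to prove the following: if $g\in L^2(\mathbb T)$ and $u_j=\hat g_j$ vanishes on $\Gamma_N$, then
$$\sum_{j\ne0}|j|^{-2\gamma}|u_j|^2\lesssim N^{-2\gamma}W,\qquad W:=\int_{-1}^1|g|^2|x|^\gamma dx.\tag{4.2}$$

For $J\subset\mathbb Z$, let
$$\mathcal E_J=\sum_{j,j'\in J,\ j\ne j'}\frac{|u_j-u_{j'}|^2}{|j-j'|^{1+\gamma}} .$$
By Parseval's identity,
$$\mathcal E_{\mathbb Z}=\int_{-1}^1|g(x)|^2\sum_{k\ne0}\frac{|e^{i\pi kx}-1|^2}{|k|^{1+\gamma}}\,dx\lesssim W .$$

Let $J$ be a block of consecutive integers whose size is a power of two. For a block $J'$ obtained from $J$ by repeated bisection, let $u_{J'}$ be the mean of $u$ on $J'$. Then
$$\sum_{j\in J'}|u_j-u_{J'}|^2=\frac1{2|J'|}\sum_{j,j'\in J'}|u_j-u_{j'}|^2\le|J'|^\gamma\mathcal E_J .$$
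Hence the means over $J'$ and over either of its halves differ by at most $(2|J'|^{\gamma-1}\mathcal E_J)^{1/2}$. Because $\gamma<1$, summing along the chain of bisections from $J$ to $\{j\}$ gives $|u_j-u_J|\lesssim\mathcal E_J^{1/2}$ for every $j\in J$. In particular,
$$\max_{j\in J}|u_j|^2\lesssim\mathcal E_J\qquad\text{if $u$ vanishes at some point of $J$.}\tag{4.3}$$

For $0\le k<a$, divide the range $2^kN\le|j|<2^{k+1}N$ into blocks of $L_k$ consecutive integers. Each block $J$ contains a point of $\Gamma_N$, so by (4.3)
$$\sum_{j\in J}|j|^{-2\gamma}|u_j|^2\lesssim(2^kN)^{-2\gamma}L_k\,\mathcal E_J\le N^{-2\gamma}\mathcal E_J .$$
The blocks are disjoint, so $\sum_J\mathcal E_J\le\mathcal E_{\mathbb Z}\lesssim W$. This accounts for all terms of (4.2) with $|j|<N^2$.

For the remaining terms, let $D\ge1$ and split $g$ at $|x|=1/D$. The outer part has squared $L^2$ norm at most $D^\gamma W$. The inner part has squared $L^1$ norm $\lesssim D^{\gamma-1}W$. Thus $\sum_{|j|\le2D}|u_j|^2\lesssim D^\gamma W$. Summing over dyadic $D\ge N^2$ gives
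$$\sum_{|j|\ge N^2}|j|^{-2\gamma}|u_j|^2\lesssim\sum_DD^{-\gamma}W\lesssim N^{-2\gamma}W.\qquad∎$$

The second inequality is of Markov type. Multiplication by the weight makes $\gamma$ derivatives cost only a factor $n^\gamma$.

**Lemma 4.3.** *Let $0<\gamma<1$ and $\phi\in\mathrm T_n$. Then $\sum_j|j|^{2\gamma}|\widehat{(w\phi)}_j|^2\lesssim n^{2\gamma}\|\phi\|_w^2$.*

*Proof.* Write $\mathcal Fg(\xi)=\int_{\mathbb R}g(x)e^{-i\xi x}dx$ and $\nu=\gamma+\frac12$. Let $p_k$ be the orthonormal polynomials for $(1-y^2)^\gamma$ on $[-1,1]$, and extend $g_k=(1-y^2)^\gamma p_k$ by zero. Gegenbauer's integral [15, §3.32] states that
$$\mathcal Fg_k(\xi)=(-i)^k\Big(2\pi(k+\nu)\frac{\Gamma(k+2\nu)}{k!}\Big)^{1/2}\xi^{-\nu}J_{k+\nu}(\xi),\qquad\xi>0,$$
and $\mathcal Fg_k$ has the parity of $k$. For even $k-k'$, the Weber–Schafheitlin formula [15, §13.4] gives $\int_0^\infty J_{k+\nu}J_{k'+\nu}\,\xi^{-1}d\xi=\delta_{kk'}/(2(k+\nu))$. Therefore
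$$\frac1{2\pi}\int_{\mathbb R}|\xi|^{2\gamma}\Big|\sum_{k<n}c_k\mathcal Fg_k(\xi)\Big|^2d\xi=\sum_{k<n}\frac{\Gamma(k+2\gamma+1)}{k!}|c_k|^2\lesssim n^{2\gamma}\sum_{k<n}|c_k|^2.\tag{4.4}$$

Let $g$ be the restriction of $w\phi$ to one arc, translated into $[-1,1]$ and extended by zero. Rescaling (4.4) and using $w\le1$, we get
$$\int_{\mathbb R}(1+|\xi|^{2\gamma})|\mathcal Fg|^2d\xi\lesssim n^{2\gamma}\|\phi\|_w^2 .$$
Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. Since $2\pi\mathcal Fg=\mathcal F\chi*\mathcal Fg$, the Cauchy–Schwarz inequality gives
$$|\mathcal Fg(\pi j)|^2\lesssim\int_{\mathbb R}|\mathcal F\chi(\pi j-\xi)|\,|\mathcal Fg(\xi)|^2d\xi .$$
Multiply by $|j|^{2\gamma}$ and sum over $j$, using $\sum_j|j|^{2\gamma}|\mathcal F\chi(\pi j-\xi)|\lesssim1+|\xi|^{2\gamma}$. Adding the contributions of the arcs gives the result. ∎

*Proof of Theorem 4.1.* Let $f\in\mathrm Z$ and $\phi\in\mathrm T_n$. Since $\hat f_0=0$, Parseval's identity and the two lemmas give
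$$|\langle f,\phi\rangle_w|=\Big|\sum_{j\ne0}\hat f_j\,\overline{\widehat{(w\phi)}_j}\Big|\lesssim(n/N)^\gamma\|f\|_w\|\phi\|_w .$$
Now apply (2.2). ∎

### 4.2 Consecutive frequencies for $-1<\gamma\le0$

**Lemma 4.4.** *Let $-1<\gamma\le0$, $A\in\mathbb N$ and $\mathrm S=\operatorname{span}\{e_j:|j|\le An^2\}$. Then $\mu_n(\mathrm S,X)\to1$ as $A\to\infty$, uniformly in $n$ and $X\in\mathcal X$.*

*Proof.* Let $\phi\in\mathrm T_n$ with $\|\phi\|_w=1$. Put $\rho=\operatorname{dist}(\cdot,X)$, $M=An^2$ and $h=A^{-1/2}n^{-2}$. We use two standard bounds:
$$|\phi(x)|^2\lesssim n^{2\gamma+2}\quad\text{if }\rho(x)\le2n^{-2},\qquad\qquad\int_{\mathbb T}\rho|\phi'|^2w\lesssim n^2 .$$
The first follows by Cauchy–Schwarz from $|p_k(y)|\lesssim(k+1)^{\gamma+1/2}$, which holds for $1-|y|\lesssim(k+1)^{-2}$ [14, Thm. 7.32.2]. The second follows from the differential equation of the $p_k$.

Let $g=\chi w\phi$, where $\chi=\min\{1,\max\{0,\rho/h-1\}\}$. Then $g$ is Lipschitz on $\mathbb T$, and $|g'|\lesssim w(|\phi'|+|\phi|/h)\mathbf 1_{\rho\ge h}$. Hence
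$$\|w\phi-g\|_{1/w}^2\lesssim(n^2h)^{1+\gamma},\qquad\|g'\|_{1/w}\lesssim nh^{-1/2}+h^{-1}\lesssim h^{-1}.$$
Let $s\in\mathrm S$ be the convolution of $g$ with a Jackson kernel $\Phi$ of degree at most $M$. Thus $\Phi\ge0$, $\int\Phi=1$ and $\int_{-1}^1|t|\Phi(t)\,dt\lesssim1/M$. It follows that $|g-s|\lesssim M^{-1}\mathcal Mg'$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The weight $1/w\asymp\rho^{-\gamma}$ belongs to $A_2$, uniformly in $X$, so $\mathcal M$ is uniformly bounded on $L^2_{1/w}$ [12]. We conclude that
$$\|w\phi-s\|_{1/w}\lesssim A^{-(1+\gamma)/4}+A^{-1/2}.$$
For $f\in\mathrm Z$ we have $|\langle f,\phi\rangle_w|=|\langle f,w\phi-s\rangle|\le\|f\|_w\|w\phi-s\|_{1/w}$, and (2.2) applies. ∎

### 4.3 Sampling rates and convergence rates

*Proof of Theorem 1.2.* The lower bound follows from Theorem 3.1(a), since $\mathcal X$ is invariant under translation. For $\gamma\le0$ the upper bound is Lemma 4.4, with the natural ordering of the frequencies. For $\gamma>0$, enumerate $\mathbb Z$ by listing $\Lambda_2$, $\Lambda_4\setminus\Lambda_2$, $\Lambda_8\setminus\Lambda_4$, and so on. By Theorem 4.1 it suffices to take $N$ to be the least power of two exceeding $C(\gamma,\delta,\mu)\,n$. The count is then given by (4.1), and the method by Lemma 2.1. ∎

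*Proof of Corollary 1.3.* The upper bound follows from Theorem 1.2 with $\mu=\kappa$ and the classical estimate $\|f-\mathcal Q_nf\|_w\le C\varrho^{-n}|||f|||_\varrho$.

For the lower bound, let $\phi\in\mathrm T_n$. The inequalities of Bernstein and Nikolskii give $|||\phi|||_\varrho\le\varrho^n\|\phi\|_\infty$ and $\|\phi\|_\infty\lesssim n^2\|\phi\|_w$. Hence $|||\phi|||_\varrho\le B^n\|\phi\|_w$ for some $B=B(\gamma,\delta,\varrho)>1$. Let $n$ be the largest integer with $\epsilon B^n\le\frac12$. For every $f\in\mathrm Z$,
$$\tfrac12\|\phi\|_w\le\|F(\phi)\|_w=\|F(\phi-f)\|_w\le\kappa\|\phi-f\|_w .$$
By (2.1), $\mu_n(\mathrm S,X)\le2\kappa$ for all $X\in\mathcal X$. Theorem 1.2 now applies, with $n\asymp\log(1/\epsilon)$. ∎

**Remark 4.5.** The gain for $\gamma>0$ requires gaps in the frequency set. Let $X=\{-1\}$, and let $\mathcal F_M$ be the Fourier projection onto $|j|\le M$. By [6, Thm. 3.1], some nonzero $\phi\in\mathrm T_n$ has $\|\phi\|\ge c^{(n-1)^2/M}\|\mathcal F_M\phi\|$, where $c>1$ is absolute. For these frequencies, (2.1) and $w\le1$ give $\|\phi\|_w\le\mu_n\|\mathcal F_M\phi\|$. Hence $\mu_n\gtrsim n^{-2}c^{(n-1)^2/M}$, and $\mu_n$ stays bounded only if $M$ is at least of order $n^2/\log n$.

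## 5 The sharp constant for Legendre polynomials

In this section $\gamma=0$, so $\mathcal P$ is the orthogonal projection onto $\mathrm S\cap L^2$. We first show that, in the variable
$$t_j=\frac{n^2}{\pi j},\qquad j\ne0,$$
the Fourier coefficients of piecewise polynomials behave like samples of bandlimited functions. We write $[\phi](x)=\phi(x^+)-\phi(x^-)$.

### 5.1 A scaling limit

**Lemma 5.1.** *Let $n\to\infty$ through any sequence. For each $n$, let $X_n\in\mathcal X$, and let $\phi=\phi_n$ be a unit vector in the corresponding space $\mathrm T_n$. Along a subsequence, $l$ is constant, $|I_r|\to d_r$, and there are functions $v_r\in L^2(\mathbb R)$ supported in $[-1/d_{r-1},1/d_r]$ with $\sum_r\|v_r\|_{L^2}^2\le1$, such that $G_r(t)=\int v_r(y)e^{ity}dy$ have the following properties.*

*(i) $n^{-1}[\phi](x_r)\to G_r(0)$.*

*(ii) For each $T>0$, uniformly over $j$ with $|t_j|\le T$,*
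$$|\hat\phi_j|^2=\frac{t_j^2}{2n^2}\Big(\Big|\sum_re^{-i\pi jx_r}G_r(t_j)\Big|^2+o(1)\Big).$$

*(iii) For each bounded interval $B$, $\displaystyle\sum_{j:\,t_j\in B}|\hat\phi_j|^2\to\frac1{2\pi}\sum_r\int_B|G_r|^2dt$.*

*Proof.* Repeated integration by parts gives
$$\hat\phi_j=\frac{t_j}{i\sqrt2\,n}\sum_re^{-i\pi jx_r}G_{r,n}(t_j),\qquad G_{r,n}(t)=\sum_{s\ge0}\frac{[\phi^{(s)}](x_r)}{n^{2s+1}}(-it)^s.\tag{5.1}$$
Let $c_{r,k}$ be the coefficients of $\phi$ in the orthonormal Legendre basis of $I_r$, and put
$$b_{r,k}=\frac{c_{r,k}}n\Big(\frac{2k+1}{|I_r|}\Big)^{1/2},\qquad y_{r,k}=\frac{k(k+1)}{n^2|I_r|}\in[0,1/|I_r|].$$
By Cauchy–Schwarz, $\sum_{k<n}|b_{r,k}|\le\delta^{-1/2}$. Recall that
$$2^sP_k^{(s)}(1)=\frac1{s!}\prod_{q=0}^{s-1}\big(k(k+1)-q(q+1)\big),\qquad P_k^{(s)}(-1)=(-1)^{k+s}P_k^{(s)}(1).$$
For $k<n$, the number $2^sP_k^{(s)}(1)n^{-2s}$ lies in $[0,1/s!]$. For fixed $s$ it differs from $(k(k+1)/n^2)^s/s!$ by $O(n^{-2})$, uniformly in $k$. Dominated convergence in $s$ now gives, locally uniformly in $t$,
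$$G_{r,n}(t)=\sum_{k<n}(-1)^kb_{r,k}e^{ity_{r,k}}-\sum_{k<n}b_{r-1,k}e^{-ity_{r-1,k}}+o(1).$$
The main term is the Fourier transform of a measure on $[-1/|I_{r-1}|,1/|I_r|]$ whose total variation is uniformly bounded. Along a subsequence these measures converge weakly to a measure $\omega_r$ on $[-1/d_{r-1},1/d_r]$. Then $G_{r,n}\to G_r:=\int e^{ity}d\omega_r(y)$ locally uniformly. This proves (i) and (ii).

For (iii), expand the square in (ii). The measures $\sum_j\frac{t_j^2}{2n^2}\delta_{t_j}$ converge to $dt/(2\pi)$ on bounded intervals, which gives the diagonal terms. If $r\ne r'$ and $B'\subset[-T,T]$ is an interval, Abel summation over each sign of $j$ gives
$$\Big|\sum_{t_j\in B'}\frac{t_j^2}{2n^2}e^{-i\pi j(x_r-x_{r'})}\Big|\lesssim\frac{T^2}{n^2}.$$
Approximating $G_r\overline{G_{r'}}$ uniformly by step functions, we see that the off-diagonal terms tend to zero.

Finally, (iii) and Parseval's identity give $\sum_r\int_{\mathbb R}|G_r|^2\le2\pi$. Hence $d\omega_r=v_r\,dy$ with $\sum_r\|v_r\|_{L^2}^2\le1$. ∎

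### 5.2 The optimal frequencies

For $\sigma>0$ and $0<\theta<1$, let
$$E_{\sigma,\theta}=\{t\in\mathbb R:|\sin(\sigma t/2)|\ge\cos(\pi\theta/2)\}.$$
This set has period $2\pi/\sigma$ and density $\theta$, and it is bounded away from $0$.

**Lemma 5.2.** *If $G(t)=\int v(y)e^{ity}dy$, where $v\in L^2$ is supported in an interval of length at most $\sigma$, then*
$$\frac1{2\pi}\int_{E_{\sigma,\theta}}|G|^2dt=\theta\|v\|_{L^2}^2.\tag{5.2}$$
*Moreover,*
$$\frac1\pi\int_{E_{\sigma,\theta}}\frac{dt}{t^2}=\frac\sigma\pi\tan\frac{\pi\theta}2.\tag{5.3}$$

*Proof.* The Fourier transform of $|G|^2\in L^1$ is a multiple of the autocorrelation of $v$, and so vanishes outside $(-\sigma,\sigma)$. The periodization of $|G|^2$ with period $2\pi/\sigma$ is therefore constant almost everywhere. This gives (5.2).

For (5.3), substitute $u=\sigma t/2$ and use $\sum_{k\in\mathbb Z}(u+k\pi)^{-2}=\sin^{-2}u$. The left-hand side becomes $\frac{\sigma}{2\pi}\int_{|u-\pi/2|\le\pi\theta/2}\sin^{-2}u\,du$, which is the stated value. ∎

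*Proof of Theorem 1.4.* Put $\theta=\mu^{-2}$.

*Upper bound.* Fix $\theta'\in(\theta,1)$ and $T>0$. Let $\mathrm S$ be spanned by the $e_j$ with
$$j=0,\qquad\text{or}\qquad|t_j|>T,\qquad\text{or}\qquad t_j\in E_{\sigma,\theta'}.$$
The omitted frequencies are those with $t_j\in[-T,T]\setminus E_{\sigma,\theta'}$, and this set is a finite union of intervals.

We claim that $\mu_n(\mathrm S,X)\le\mu$ for all $X\in\mathcal X$ once $n$ is large. Otherwise, by (2.1), there is a sequence as in Lemma 5.1 with $\|\phi-\mathcal P\phi\|^2>1-\theta$. Each limit $v_r$ is supported in an interval of length at most $\sigma$. By Lemma 5.1(iii) and (5.2), along a subsequence,
$$\lim\|\phi-\mathcal P\phi\|^2\le\frac1{2\pi}\sum_r\int_{\mathbb R\setminus E_{\sigma,\theta'}}|G_r|^2dt\le1-\theta' .$$
This is a contradiction, and the claim follows. Counting frequencies,
$$\lim_{n\to\infty}\frac{\dim\mathrm S}{n^2}=\frac2{\pi T}+\frac1\pi\int_{E_{\sigma,\theta'}\cap[-T,T]}\frac{dt}{t^2}\le\frac2{\pi T}+\frac\sigma\pi\tan\frac{\pi\theta'}2 .$$
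Now let $T\to\infty$ and $\theta'\downarrow\theta$.

*Lower bound.* Fix $X\in\mathcal X$ and one of its edges, labelled $x_0$. Put $\sigma_0=1/|I_{-1}|+1/|I_0|$. If $l\ge1$, the functional $\phi\mapsto[\phi](x_0)$ on $\mathrm T_n$ has squared norm $\sigma_0\sum_{k<n}(2k+1)=\sigma_0n^2$. If $l=0$, then $\sigma_0=1$ and the squared norm is $2\sum_{k<n,\ k\text{ odd}}(2k+1)\sim n^2$. Let $\phi=\phi_n$ be the unit vector at which the norm is attained, with $[\phi](x_0)>0$.

Let $\mathrm S$ be a sampling space of dimension $m=\Theta^*(n;\mu)$ that attains the minimum. Pass to a subsequence along which $m/n^2$ tends to its lower limit $m_*$ and Lemma 5.1 applies. By part (i) of that lemma,
$$\sqrt{\sigma_0}=G_0(0)=\int v_0\le\sqrt{\sigma_0}\,\|v_0\|_{L^2}\le\sqrt{\sigma_0}.$$
Equality forces $\|v_0\|_{L^2}=1$, with $v_0=\sigma_0^{-1/2}$ on its interval of length $\sigma_0$. All other $v_r$ then vanish, and
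$$t^2|G_0(t)|^2=\frac4{\sigma_0}\sin^2\frac{\sigma_0t}2.\tag{5.4}$$

Every translate of $X$ belongs to $\mathcal X$. We may therefore average (2.1) over the translates of $\phi$, which gives
$$\theta\le\frac12\int_{\mathbb T}\|\mathcal P\phi(\cdot-\tau)\|^2d\tau=\sum_ja_j|\hat\phi_j|^2,\qquad a_j=\|\mathcal Pe_j\|^2 .$$
Here $0\le a_j\le1$ and $\sum_ja_j\le m$. Hence, for any $\lambda>0$,
$$\theta\le\frac{\lambda m}{n^2}+\sum_j\Big(|\hat\phi_j|^2-\frac\lambda{n^2}\Big)_+.\tag{5.5}$$
Choose $\lambda=2\sigma_0^{-1}\cos^2(\pi\theta/2)$. By (5.4), the set where $t^2|G_0(t)|^2/2\ge\lambda$ is exactly $E=E_{\sigma_0,\theta}$.

Fix $T>0$ and consider the terms of (5.5) with $|t_j|\le T$. By Lemma 5.1(ii), those with $t_j$ in a small fixed neighbourhood of $0$ vanish for large $n$. The other $O(n^2)$ terms form a Riemann sum, up to an error $o(1)$, and it converges to
$$\int_{E\cap[-T,T]}\Big(\frac{|G_0(t)|^2}{2\pi}-\frac\lambda{\pi t^2}\Big)dt .$$
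The remaining terms, including $j=0$, contribute at most $1-\sum_{|t_j|\le T}|\hat\phi_j|^2$. By Lemma 5.1(iii), this tends to $\frac1{2\pi}\int_{|t|>T}|G_0|^2dt$. Letting $T\to\infty$ and using Lemma 5.2, we obtain
$$\theta\le\lambda m_*+\theta-\lambda\,\frac{\sigma_0}\pi\tan\frac{\pi\theta}2 .$$
Thus $m_*\ge\pi^{-1}\sigma_0\tan(\pi\theta/2)$. Taking the supremum over $X$ and its edges completes the proof. ∎

## 6 Conclusions and challenges

We have determined the order of the optimal stable sampling rate for every piecewise ultraspherical weight with $-1<\gamma<1$, and its leading constant for the Legendre weight. For $\gamma\le0$, the quadratic rate of [4] cannot be improved by any choice of samples made without knowledge of the edges. For $\gamma>0$ it can be improved, and a subset of the first $O(n^2)$ Fourier coefficients already gives the best possible order.

The improvement has two limits. It concerns the number of samples, and the largest frequency in our construction is still of order $n^2$. It also relies on the weighted norm: for $l=0$, Theorem 1.2 with $\gamma=0$ shows that the same $m$ samples have quasi-optimality constant $\gtrsim n/\sqrt m$ in the unweighted norm.

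We have not treated Jacobi weights with unequal exponents, or exponents $\gamma\ge1$. Nor have we found the leading constant for $\gamma\ne0$, where the critical case $\gamma=\frac12$ is the most natural next step. Finally, we have assumed that the edges are supplied to the reconstruction. It would be useful to know how accurately they can be detected from the sparse frequency sets of §4.1.

## References

[1] G. Acosta, J. P. Borthagaray, O. Bruno and M. Maas. Regularity theory and high order numerical methods for the (1D)-fractional Laplacian. *Math. Comp.*, 87, 2018. arXiv:1608.08443.

[2] B. Adcock, M. Gataric and A. C. Hansen. Recovering piecewise smooth functions from nonuniform Fourier measurements. arXiv:1410.0088, 2014.

[3] B. Adcock and A. C. Hansen. Stable reconstructions in Hilbert spaces and the resolution of the Gibbs phenomenon. *Appl. Comput. Harmon. Anal.*, 32(3):357–388, 2012.

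[4] B. Adcock and A. C. Hansen. Generalized sampling and the stable and accurate reconstruction of piecewise analytic functions from their Fourier coefficients. *Math. Comp.*, 84:237–270, 2015.

[5] B. Adcock, A. C. Hansen and C. Poon. Beyond consistent reconstructions: optimality and sharp bounds for generalized sampling, and application to the uniform resampling problem. *SIAM J. Math. Anal.*, 45(5), 2013. arXiv:1301.2831.

[6] B. Adcock, A. C. Hansen and A. Shadrin. A stability barrier for reconstructions from Fourier samples. *SIAM J. Numer. Anal.*, 52(1):125–139, 2014. arXiv:1210.7831.

[7] P. Berger, K. Gröchenig and G. Matz. Sampling and reconstruction in distinct subspaces using oblique projections. arXiv:1706.06444, 2017.

[8] B. Dyda, A. Kuznetsov and M. Kwaśnicki. Fractional Laplace operator and Meijer G-function. *Constr. Approx.*, 45:427–448, 2017.

[9] L. Finotti and M. Santacesaria. Stochastic generalized sampling. arXiv:2605.23421, 2026.

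[10] T. Hrycak and K. Gröchenig. Pseudospectral Fourier reconstruction with the modified inverse polynomial reconstruction method. *J. Comput. Phys.*, 229(3):933–946, 2010.

[11] R. S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.*, 2:125–132, 1968.

[12] B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.*, 165:207–226, 1972.

[13] R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, 53(2):308–318, 2011.

[14] G. Szegő. *Orthogonal Polynomials*. 4th edition, American Mathematical Society, 1975.

[15] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. 2nd edition, Cambridge University Press, 1944.
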